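\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{algorithm,algorithmic}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}[1]{\mathbf{1}_{#1}}
\newcommand{\Binit}{B_{\rm init}}
\newcommand{\Jlow}{\underline{J}}
\newcommand{\Jup}{\overline{J}}
\newcommand{\Jcvx}{\underline{J}_{\rm cvx}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Tight average-case bounds for branch-and-bound in bounded-error estimation with Gaussian regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper determines the average number of iterations needed by branch-and-bound to find the linear model that fits the most data points within a given error, a question left open by Lauer (2017). We consider $N\geq Cd$ points in dimension $d$, with Gaussian regressors and regular unimodal noise, and a relative optimality tolerance $\tau\in[0,1/2]$. With probability exponentially close to one in $d$, every certificate made of boxes has at least $(c\sqrt d\,\min\{(N/d)^{1/3},\tau^{-1/2}\})^d$ of them, even if each point contributes the convex envelope of its loss. The complexity is thus superexponential in $d$, and exact optimization takes $\Omega(N^{d/3})$ iterations for fixed $d$. The latter remains true with arbitrary convex regions instead of boxes. Up to the constant $c$, Lauer's algorithm attains the bound. It does so in expectation for $N\geq Cd^5$ if one linear program is added per box, and in probability without modification for $N\geq Cd\log(2d)$ and $\tau\geq Cd/N$. We also prove a superexponential lower bound for the companion algorithms for switching regression and the saturated squared loss, on Gaussian data with $\log N=o(d)$.
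\end{abstract}

\section{Introduction}

Bounded-error estimation looks for a linear model whose error is at most $\epsilon$ on as many data points as possible. It is the basic step of greedy methods for hybrid system identification \cite{Bemporad05}, and is known as maximum consensus in computer vision \cite{Chin18} and as mode regression in statistics \cite{Lee89}. Lauer \cite{Lauer17} solves it globally by branching on boxes of parameters, the cost in a box being bounded from below by the number of points that no model of the box can fit. The same counting bound is standard in geometric vision \cite{Zhao26}. The method is designed to scale with the number $N$ of data, and \cite{Lauer17} ends by asking for its average complexity on random data, which is expected there to be lower than the worst case.

The available results do not answer this question. In the worst case, the problem is W[1]-hard with respect to the dimension $d$ \cite{Chin18} and can be solved by enumerating $O(N^d)$ classifications \cite{Lauer18}. For the related least trimmed squares problem, a tree with $O(N^{d+1})$ nodes is obtained in \cite{Meng26}. Lower bounds valid for all branching rules are known for some integer programs, including randomly perturbed ones \cite{Dey21}. The closest works are the analyses of the cluster effect \cite{Du94,Wechsung14,Dym19}, by which first-order bounds leave about $\tau^{-d/2}$ boxes around a nondegenerate minimum of a smooth cost when the tolerance is $\tau$. These concern a fixed cost function and diverge as $\tau\to0$, whereas the cost here is random and piecewise constant, and is often minimized exactly.

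\paragraph*{Contribution}
For Gaussian regressors and a noise law satisfying Assumption~\ref{ass:data} below, we show that the number of iterations is
\begin{equation}\label{eq:law}
\left(\Theta(1)\,\sqrt d\ \min\left\{(N/d)^{1/3},\ \tau^{-1/2}\right\}\right)^d ,
\end{equation}
with constants independent of $N$, $d$ and $\tau\leq1/2$. The lower bound (Theorem~\ref{thm:lower}) holds for $N\geq Cd$, for all ways of splitting and selecting boxes, all upper bounding heuristics and all convex relaxations of the individual losses. Replacing boxes by other convex sets can at best remove the factor $\sqrt d$. The upper bound (Theorem~\ref{thm:upper}) holds in probability for the algorithm of \cite{Lauer17} if $N\geq Cd\log(2d)$ and $\tau\geq Cd/N$. With one linear program per box, it holds in expectation down to $\tau=0$ if $N\geq Cd^5$. In these ranges, none of the above modifications of a box-based algorithm can therefore gain more than a constant factor per dimension. For the two other algorithms of \cite{Lauer17}, we only give a lower bound (Theorem~\ref{thm:other}).

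The exponent $1/3$ comes from the cube-root behavior of such estimators, studied by Kim and Pollard \cite{Kim90}. The main difficulty is the upper bound, which requires us to count nearly optimal parameters at scales where the sample fluctuations hide the curvature of the mean cost. We do so by adding a few data points that force the minimum to lie near a given nearly optimal parameter. This is in the spirit of the argument by which Molchan \cite{Molchan99} relates small maxima of a Gaussian field to the location of its maximum.

\paragraph*{Paper organization}
Section~\ref{sec:general} sets up the algorithm and the data model. The lower bound is proved in Sect.~\ref{sec:lower} and the upper bound in Sect.~\ref{sec:upper}. Section~\ref{sec:other} treats the other cost functions and Sect.~\ref{sec:conclusion} lists open issues.

\paragraph*{Notation}
Vectors are in bold, $\|\cdot\|$ is the Euclidean norm and $|\g x|$ is the entrywise absolute value. The box $[\g u,\g v]=\prod_k[u_k,v_k]$ has base point $\g u$. We write $(z)_m=z(z-1)\cdots(z-m+1)$, and $G$ is a standard normal variable. We use the fact that a ball of radius $R$ in $\R^d$ has volume at most $(5R/\sqrt d)^d$.

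\section{General approach}\label{sec:general}

Given data $(\g x_i,y_i)\in\R^d\times\R$, let $e_i(\g w)=y_i-\g w^T\g x_i$ and
\[
\ell_i(\g w)=\I{|e_i(\g w)|>\epsilon},\qquad J(\g w)=\sum_{i=1}^N\ell_i(\g w),\qquad J^*=\min_{\Binit}J,\qquad J_{\min}=\min_{\R^d}J .
\]
The loss $\ell_i$ vanishes on the slab $S_i=\{\g w:|e_i(\g w)|\leq\epsilon\}$. The lower bound of \cite[Lemma~7]{Lauer17} on a box $B$ is
\[
\Jlow(B)=|\{i: S_i\cap B=\emptyset\}| .
\]
Algorithm~\ref{alg:bb} without the optional step is the method of \cite{Lauer17}. We omit the deletion of the boxes with $\Jlow(B)>\Jup$, which are never split anyway. The optional step is a linear program (LP), and is one of the upper bounding heuristics that \cite{Lauer17} allows. Its solution need not lie in $\Binit$. Ties are broken arbitrarily, and $T$ denotes the number of iterations.

\begin{algorithm}
\caption{Branch-and-bound for bounded-error estimation.\label{alg:bb}}
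\begin{algorithmic}
\REQUIRE The data, a box $\Binit$ and a tolerance $\tau\in[0,1/2]$.
\STATE Set $B\leftarrow\Binit$, $\mathcal B\leftarrow\{B\}$ and $\Jup\leftarrow+\infty$.
\REPEAT
\STATE Bisect a longest side of $B$ and replace $B$ in $\mathcal B$ by its two halves.
\STATE For each half $[\g u,\g v]$, set $\Jup\leftarrow\min\{\Jup,J(\g u)\}$.
\STATE {\em (Optional LP step)} For each half, if the slabs that meet it have a common point $\g w\in\R^d$, set $\Jup\leftarrow\min\{\Jup,J(\g w)\}$.
\STATE Let $B$ be a box of $\mathcal B$ with the smallest $\Jlow(B)$.
\UNTIL{$\Jlow(B)\geq(1-\tau)\Jup$}
\RETURN the best point found, whose cost satisfies $(1-\tau)\Jup\leq J^*$.
\end{algorithmic}
\end{algorithm}

\subsection{Data model}

The following assumptions are in force until the end of Sect.~\ref{sec:upper}.

\begin{assumption}\label{ass:data}
The data are i.i.d., with $y_i=\g\theta^T\g x_i+\xi_i$, $\g x_i\sim\mathcal N(\g0,\g I_d)$ and $\xi_i$ independent of $\g x_i$. The density of $|\xi_i|$ on $[0,\infty)$ is positive, nonincreasing and Lipschitz, and has a negative derivative at $\epsilon$.
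\end{assumption}

\begin{assumption}\label{ass:box}
$\Binit$ is a fixed cube containing $\g\theta$, of side $\Lambda\epsilon$ with $\Lambda\geq1$.
\end{assumption}

Assumption~\ref{ass:data} covers centered Gaussian noise for any $\epsilon>0$. It also covers its mixtures with Gaussian gross errors whose mean is smaller in magnitude than their standard deviation, such as those of \cite[Sect.~5.3]{Lauer17}.

We fix a confidence parameter $\eta\in(0,1)$. The positive constants $c$ and $C$ may change from line to line, and depend only on $\eta$, $\Lambda$ and the law of $\xi_i/\epsilon$. We set
\begin{equation}
r=(d/N)^{1/3},\qquad \rho=\max\{r,\sqrt\tau\},
\end{equation}
so that \eqref{eq:law} reads $(\Theta(1)\sqrt d/\rho)^d$. Note that $Nr^2=d/r$. We always assume $N\geq Cd$, which makes $r$ as small as needed.

After translating and scaling the parameters, we can take $\g\theta=\g0$ and $\epsilon=1$. Multiplying each $(\g x_i,\xi_i)$ by an independent random sign does not change the slabs. Hence we can also assume that $\xi_i$ has an even density $f$, which is positive, Lipschitz and nonincreasing on $[0,\infty)$, with $f'(1)<0$. We drop the index $i$ for a generic data point.

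\subsection{Basic estimates}

\begin{lemma}\label{lem:mean}
For all $\g w,\g w'\in\R^d$,
\[
c\min\{\|\g w\|^2,1\}\leq\E[\ell(\g w)-\ell(\g0)]\leq C\|\g w\|^2,\qquad \P\{\ell(\g w)\neq\ell(\g w')\}\leq C\|\g w-\g w'\| .
\]
\end{lemma}
\begin{proof}
The function $F(t)=\P\{|\xi-t|\leq1\}$ is even, with $F'(t)=f(1+t)-f(1-t)$. For $t\geq0$, this derivative is nonpositive and at least $-Ct$, and it equals $2f'(1)t+o(t)$ near $0$. Thus $c\min\{t^2,1\}\leq F(0)-F(t)\leq Ct^2$. The first claim follows since $\E\,\ell(\g w)=1-\E F(\|\g w\|G)$. Given $\g x$, the two losses differ with probability at most $2f(0)|(\g w-\g w')^T\g x|$, which yields the second claim.
\end{proof}

The next lemma is the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem~5.1]{Boucheron05}, combined with Sauer's lemma.

\begin{lemma}\label{lem:vc}
Let $\mathcal A$ be a class of sets of VC-dimension at most $V\leq N$, and let $N(A)$ be the number of points of an i.i.d.\ $N$-sample that fall in $A$. With probability at least $1-\alpha$,
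\[
\forall A\in\mathcal A,\quad |N(A)-N\P(A)|\leq\sqrt{N\P(A)\Delta}+\Delta,\qquad \Delta=4\left(V\log\frac{2eN}{V}+\log\frac8\alpha\right).
\]
In particular, $|N(A)-N\P(A)|\leq\frac12N\P(A)+\frac32\Delta$.
\end{lemma}

We apply it with $\alpha=\eta^d/2$ to the Boolean combinations of at most six half-spaces in the variables $(\xi,\g x,|\g x|)$, for which $V\leq Cd$. We call $\mathcal E$ the resulting event. Here
\[
\Delta\leq Cd\log(N/d)\leq CNr^2 .
\]
Let $c_0=\P\{|\xi|>1\}/4$. Lemma~\ref{lem:mean} gives $\E\,\ell(\g w)\geq4c_0$ for all $\g w$, and therefore
\begin{equation}\label{eq:Jmin}
J_{\min}\geq c_0N\quad\mbox{on }\mathcal E .
\end{equation}

\section{Lower bound for all splitting rules}\label{sec:lower}

\subsection{Certificates}

For a compact convex set $B$, let $\phi_{i,B}$ be the largest convex function on $B$ that does not exceed $\ell_i$, and let
\[
\Jcvx(B)=\inf_{\g w\in B}\sum_{i=1}^N\phi_{i,B}(\g w).
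\]
This is the best bound that can be obtained by relaxing each loss separately. It dominates $\Jlow(B)$, which uses constant minorants. It also dominates the big-$M$ linear relaxation, which uses $\max\{0,|e_i|-\epsilon\}/M_i$, even if the $M_i$ are tightened for each $B$.

\begin{definition}
A \emph{certificate} is a family of compact convex sets covering $\Binit$, together with a point $\hat{\g w}\in\R^d$, such that $\Jcvx(B)\geq(1-\tau)J(\hat{\g w})$ for every set $B$ of the family.
\end{definition}

The sets can overlap and depend on the data in any manner. If a branch-and-bound method uses bounds dominated by $\Jcvx$, the leaves of its final tree form a certificate. In particular, Algorithm~\ref{alg:bb} produces one with $T+1$ boxes.

We will show that $J$ is within $CN\rho^2$ of its minimum on a whole ball of radius $\rho$, and that only very thin subsets of this ball have such a small relaxation gap.

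\subsection{Flatness of the cost function}

The following estimate is of the type used in \cite{Kim90}. We need it with the exact dependence on $d$ and without logarithmic factors.

\begin{lemma}\label{lem:flat}
With probability at least $1-\eta^d$, the event $\mathcal E$ holds and $J(\g w)\leq J_{\min}+CN\rho^2$ for all $\|\g w\|\leq\rho$.
\end{lemma}
\begin{proof}
Let $D(\g w)=J(\g w)-J(\g0)-\E[J(\g w)-J(\g0)]$, and fix $R\in[r,2]$ and $t\geq1$. Take $R2^{-j}$-nets $\mathcal N_j$ of the ball of radius $R$, with $\mathcal N_0=\{\g0\}$ and $|\mathcal N_j|\leq(3\cdot2^j)^d$. Stop at the first $j^*$ with $R2^{-j^*}\leq d/N$, so that $j^*\leq C\log(N/d)$. Link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$.

By Lemma~\ref{lem:mean}, the increment of $D$ along such a link is a sum of $N$ independent, bounded and centered variables, each of variance at most $CR2^{-j}$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-td}$, for every $j$ all these increments are at most $C(\sqrt{NR2^{-j}djt}+djt)$ in magnitude. On $\mathcal E$, the increment between any two points at distance at most $d/N$ is at most $Cd\log(N/d)$, by Lemmas~\ref{lem:mean} and~\ref{lem:vc}. Summing along the links gives
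\[
\sup_{\|\g w\|\leq R}|D(\g w)|\leq Ct\left(\sqrt{NRd}+d\log^2(N/d)\right)\leq Ct\sqrt{NRd},
\]
where we used $\sqrt{NRd}\geq d/r$.

Apply this with $R=2^kr\leq2$ and $t=C(k+1)$, for $k=0,1,\dots$, so that the failure probabilities sum to at most $\eta^d/2$. For $\|\g w\|\leq1$, let $k\geq0$ be minimal with $\|\g w\|\leq2^kr$. Then
\[
|D(\g w)|\leq C(k+1)2^{k/2}Nr^2 .
\]
If $k\geq1$, the mean of $J(\g w)-J(\g0)$ is at least $c4^kNr^2$. Hence $J(\g w)\geq J(\g0)-CNr^2$ on the unit ball. For $\|\g w\|>1$, the mean is at least $cN$ while $|D(\g w)|\leq C\sqrt{N\Delta}\leq CNr$ on $\mathcal E$, so that $J(\g w)\geq J(\g0)$. This proves $J_{\min}\geq J(\g0)-CNr^2$.

Finally, if $\|\g w\|\leq\rho$, then $2^kr\leq2\rho$. The bound on $D$ and Lemma~\ref{lem:mean} give $J(\g w)\leq J(\g0)+CN\rho^2$.
\end{proof}

\subsection{Size of a certificate}

Let $K$ be a box or a segment with center $\g w_0$, and let $\omega(\g x)=\max_{\g w\in K}(\g w-\g w_0)^T\g x$. For a box with half-sides $\g h$, we have $\omega(\g x)=\g h^T|\g x|$ and we call $\delta=\|\g h\|_1$ its \emph{thickness}. For a segment with endpoints $\g w_0\pm\g b$, we have $\omega(\g x)=|\g b^T\g x|$ and the thickness is $\delta=\|\g b\|$. In both cases, $\omega/\delta$ is a convex combination of variables distributed as $|G|$.

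\begin{lemma}\label{lem:thick}
Let $\|\g w_0\|\leq1$.
\begin{itemize}
\item[i)] If $\delta\leq1$, then $\P\{1<|e(\g w_0)|\leq1+\omega(\g x)\}\geq c\delta$.
\item[ii)] For any $\beta>0$ there is $M\geq1$, depending only on $\beta$ and $f$, such that $\P\{|e(\g w_0)|>\beta\omega(\g x)\}\leq\beta$ whenever $\delta\geq M$.
\end{itemize}
\end{lemma}
\begin{proof}
i) We have $\E\,\omega=\sqrt{2/\pi}\,\delta$ and $\E\,\omega^2\leq\delta^2$. By Chebyshev's inequality, the event $H=\{|\g w_0^T\g x|\leq4,\ \omega\leq4\}$ fails with probability at most $1/8$. The Cauchy--Schwarz inequality then gives $\E[\omega\I H]\geq(\sqrt{2/\pi}-\sqrt{1/8})\delta\geq0.4\delta$. Given $\g x$ in $H$, the probability of interest is at least $f(9)\omega$.

ii) The probability is at most $\P\{|\xi|+|G|>\beta\sqrt\delta\}+\P\{\omega<\sqrt\delta\}$. By the inequalities of Markov and Jensen, the second term is at most $\delta^{-1/4}\E(\omega/\delta)^{-1/2}\leq\delta^{-1/4}\E|G|^{-1/2}$. Both terms vanish as $\delta\to\infty$.
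\end{proof}

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{ass:data}--\ref{ass:box}, let $N\geq Cd$ and $\tau\in[0,1/2]$. With probability at least $1-\eta^d$,
\begin{itemize}
\item[i)] every certificate made of boxes has at least $(c\sqrt d/\rho)^d$ sets;
\item[ii)] every certificate has at least $(c/\rho)^d$ sets.
\end{itemize}
\end{theorem}
\begin{proof}
We work on the event of Lemma~\ref{lem:flat}. Let $Q\subset\Binit$ be a cube of side $\rho/\sqrt d$ containing $\g0$. It lies in the ball of radius $\rho$. Let $B$ be a set of a certificate, and let $K\subset B\cap Q$ be a box or a segment with center $\g w_0$ and thickness $\delta$. We claim that $\delta\leq C\rho^2$. Write $\phi_i=\phi_{i,B}$ and $\omega_i=\omega(\g x_i)$. By the definition of a certificate,
\begin{equation}\label{eq:cert}
\sum_{i=1}^N\phi_i(\g w_0)\geq(1-\tau)J_{\min}.
\end{equation}

First, take $\beta=c_0/8$ in Lemma~\ref{lem:thick} and suppose that $\delta\geq M$. On $\mathcal E$, all but $2\beta N$ points satisfy $|e_i(\g w_0)|\leq\beta\omega_i$. For such a point, there are $t\in[0,\beta]$ and $\g z$ with $\g w_0\pm\g z\in K$ and $e_i(\g w_0+t\g z)=0$. By convexity,
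\[
\phi_i(\g w_0)\leq\frac{\ell_i(\g w_0+t\g z)+t\,\ell_i(\g w_0-\g z)}{1+t}\leq\beta .
\]
The sum in \eqref{eq:cert} is then at most $3\beta N<c_0N/2$, which contradicts \eqref{eq:Jmin}. Thus $\delta<M$.

Next, shrink $K$ about its center to the thickness $\delta'=\min\{\delta,1\}\geq\delta/M$. For this set, let $U$ be the number of points with $1<|e_i(\g w_0)|\leq1+\omega_i$. Each of them has $\ell_i(\g w_0)=1$ and $\ell_i(\g p)=0$ for some $\g p\in K$. Since $\g w_0$ is the midpoint of $\g p$ and $2\g w_0-\g p\in K$, we get $\phi_i(\g w_0)\leq1/2$. Hence \eqref{eq:cert} implies
\[
J(\g w_0)-U/2\geq J_{\min}-\tau N,
\]
and Lemma~\ref{lem:flat} yields $U\leq CN\rho^2$. On the other hand, Lemma~\ref{lem:thick} and $\mathcal E$ give $U\geq cN\delta'-CNr^2$. This proves the claim.

If $B$ is a box, take $K=B\cap Q$. By the inequality of arithmetic and geometric means, its volume is at most $(2\delta/d)^d\leq(C\rho^2/d)^d$. If $B$ is any convex set, the claim for segments shows that $B\cap Q$ has diameter at most $C\rho^2$, and so volume at most $(C\rho^2/\sqrt d)^d$. Both statements follow, since the sets cover $Q$, whose volume is $(\rho/\sqrt d)^d$.
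\end{proof}

\section{Average number of iterations}\label{sec:upper}

We now show that plain bisection attains the lower bound. In this section, $N\geq Cd\log(2d)$.

\subsection{Critical cubes}

The boxes at depth $jd$ in the tree belong to the regular grid that divides $\Binit$ into cubes of side $s=\Lambda2^{-j}$. We say that these cubes have \emph{level} $\delta=sd$. There are $(\Lambda d/\delta)^d$ of them. By comparing volumes, the number of those whose base point lies in a given ball of radius $R$ is at most
\begin{equation}\label{eq:grid}
\left(C(1+\sqrt d\,R/\delta)\right)^d .
\end{equation}
Every split box lies fewer than $d$ generations below a split cube. Thus $T$ is at most $2^d$ times the number of split cubes, and it suffices to count the latter.

For a cube $B$ of level $\delta$ with base point $\g u$, call the $i$th point \emph{undecided} if $S_i$ meets $B$ but does not contain $\g u$. This implies $1<|e_i(\g u)|\leq1+s\|\g x_i\|_1$, and so has probability at most $C\delta$. The number of undecided points is $U_B=J(\g u)-\Jlow(B)$. Some box of $\mathcal B$ always contains a minimizer of $J$ over $\Binit$. Therefore, every split cube other than $\Binit$ satisfies
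\begin{equation}\label{eq:split}
\Jlow(B)\leq J^*\qquad\mbox{and}\qquad U_B>\tau J(\g u),
\end{equation}
where the second inequality comes from $\Jlow(B)<(1-\tau)\Jup\leq(1-\tau)J(\g u)$.

We call a cube \emph{critical} if $\Jlow(B)\leq J^*+d+1$. The margin $d+1$ will allow us to remove that many data points later. The first lemma localizes the critical cubes. It is stated with square roots in view of the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:local}
For a cube $B$ of level $\delta$ with $\|\g u\|\geq R_0=C(r+\sqrt\delta+\delta)$,
\begin{equation}\label{eq:far}
\P\{B\mbox{ is critical}\}\leq\exp\left(-cN\min\{\|\g u\|,1\}^3\right).
\end{equation}
Moreover, summing over all cubes of level $\delta$,
\begin{equation}\label{eq:sqrt}
\sum_B\P\{B\mbox{ is critical}\}^{1/2}\leq\left(C\sqrt d\ \frac{r+\sqrt\delta+\delta}{\delta}\right)^d .
\end{equation}
\end{lemma}
\begin{proof}
Let $\nu=\min\{\|\g u\|,1\}$ and
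\[
Y_i=\ell_i(\g0)-\I{S_i\cap B=\emptyset}=\ell_i(\g0)-\ell_i(\g u)+\I{i\ \rm undecided}.
\]
Since $J^*\leq J(\g0)$, a critical cube has $\sum_iY_i\geq-d-1$. Lemma~\ref{lem:mean} gives $\E Y^2\leq C\nu$ and $\E Y\leq-c\nu^2+C\delta$. If $\delta$ is below a small constant $\delta_0$ and the constant in $R_0$ is large, it follows that $\E Y\leq-c\nu^2$.

If $\delta>\delta_0$, let $p_0=\P\{|\xi|\leq1\}$ and $M=4/p_0$. Then
\[
\P\{S\cap B\neq\emptyset\}\leq\P\{s\|\g x\|_1>M\delta\}+\P\{|\xi-\g u^T\g x|\leq1+M\delta\}\leq\frac1M+\frac{1+M\delta}{\|\g u\|}\leq\frac{p_0}2
\]
for a large constant in $R_0$. Thus $\E Y=\P\{S\cap B\neq\emptyset\}-p_0\leq-c\nu^2$ again. Since $d+1\leq2Nr^3\leq2rN\nu^2$ and $r$ is small, Bernstein's inequality gives \eqref{eq:far}.

For \eqref{eq:sqrt}, we count the cubes with $\|\g u\|<R_0$ by \eqref{eq:grid}. Those with $2^jR_0\leq\|\g u\|<2^{j+1}R_0$ and $\|\g u\|\leq1$ contribute at most $(C2^je^{-c8^j}\sqrt dR_0/\delta)^d$, because $NR_0^3\geq d$. The sum over $j\geq0$ is at most $(C\sqrt dR_0/\delta)^d$. The remaining cubes contribute at most $(\Lambda d/\delta)^de^{-cN}$, which is below $(\sqrt d\,r/\delta)^d$ for $N\geq Cd\log(2d)$.
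\end{proof}

For $\delta<r^2$, Lemma~\ref{lem:local} only confines the critical cubes to a ball of radius about $r$. At the level $\delta=d/N$, it leaves about $N^{2d/3}$ of them. The next lemma shows that few of these are actually critical.

\begin{lemma}\label{lem:critical}
The expected number of critical cubes of level $\delta$ is at most $(C\sqrt d\,\Phi(\delta))^d$, where
\[
\Phi(\delta)=\begin{cases}
1+\delta^{-1/2},&\mbox{if }\delta\geq r^2,\\
(\delta/r^3)\log^3(er^2/\delta),&\mbox{if }r^3\leq\delta<r^2,\\
(r^3/\delta)\log^3(e/r),&\mbox{if }\delta<r^3 .
\end{cases}
\]
\end{lemma}
\begin{proof}
The first case follows from \eqref{eq:sqrt}. The third follows from the second: the ancestors of a critical cube are critical, and a cube whose level is in $[r^3,2r^3)$ has at most $(2r^3/\delta)^d$ descendants of level $\delta$.

So let $r^3\leq\delta<r^2$, and set $\gamma=\delta/r^2$ and $L=\log(e/\gamma)$. Note that $N\delta\geq d$. By \eqref{eq:far}, the cubes with $\|\g u\|>1$ contribute at most $(\Lambda N)^de^{-cN}\leq1$, so we consider $\|\g u\|\leq1$. With large constants $C_1,C_2,C_3$ chosen in this order, set
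\[
k=\lceil C_1LN\delta\rceil,\qquad m=\lceil C_2k\rceil,\qquad a=\frac{C_3m^2L}{dN}.
\]
Then $a\leq CL^3\delta^2/r^3=Cr\gamma^2L^3\leq1$, as $r$ is small.

{\em Step 1: points that favor $\g u$.} Let $A$ be the set of data points with $1-a\leq e(\g u)\leq1$, and let $\mu=N\P(A)$. Given $\g x$, the probability of $A$ is at most $af(0)$. It is at least $af(3)$ if $|\g u^T\g x|\leq2$, which holds with probability at least $0.95$. Hence $\mu\geq12m^2L/d$ for large $C_3$. Also, since $\P\{G<-1\}\geq0.15$,
\[
\P\{\g z^T\g x<-a\mid A\}\geq\frac{f(3)}{10f(0)}\qquad\mbox{for all }\|\g z\|\geq a .
\]
A point of $A$ has loss $0$ at $\g u$, and it has loss $1$ at $\g u+\g z$ if $\g z^T\g x<-a$. Apply Lemma~\ref{lem:vc} to half-spaces and to $m$ independent points conditioned on $A$. As $k\geq d$ and $C_2$ is large, with probability at least $1/2$ these $m$ points have total loss $0$ at $\g u$ and more than $k$ at every $\g w$ with $\|\g w-\g u\|\geq a$.

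{\em Step 2: exceptional cubes.} Let $Z$ be the number of the $N$ data points that lie in $A$. Call $B$ exceptional if $U_B>k-d-1$ or $Z>\mu(1+d/m)$. The variable $U_B$ is binomial with mean at most $CN\delta$, so Chernoff's bound gives the first event a probability of at most $e^{-4dL}$ for large $C_1$. The second has probability at most $\exp(-\mu d^2/(3m^2))\leq e^{-4dL}$. By the Cauchy--Schwarz inequality and \eqref{eq:sqrt}, the expected number of exceptional critical cubes is at most
\[
\sqrt2\,\gamma^{2d}(C\sqrt d\,r/\delta)^d\leq(C\sqrt d\,\delta/r^3)^d .
\]
Any other critical cube satisfies the event
\[
H_{\g u}=\{J(\g u)\leq J^*+k,\ \ Z\leq\mu(1+d/m)\}.
\]

{\em Step 3: change of measure.} Extend the sample to $N+m$ i.i.d.\ points. Let $J^+$ be their total loss and $Z^+$ the number of them in $A$. Define
\[
F_{\g u}=\{J^+(\g w)>J^+(\g u)\mbox{ for all }\g w\in\Binit\mbox{ with }\|\g w-\g u\|\geq a\}
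\]
and $F'=F_{\g u}\cap\{Z^+\leq\mu(1+d/m)+m\}$. The event $F'$ is invariant under permutations of the points. Counting the ordered $m$-tuples of distinct points in $A$ therefore gives
\[
\E[(Z^+)_m\I{F'}]=(N+m)_m\,\P(A)^m\ \P\{F'\mid\mbox{the last $m$ points are in }A\}\geq\tfrac12\mu^m\,\P(H_{\g u}).
\]
Indeed, under this conditioning, $F'$ occurs if the first $N$ points satisfy $H_{\g u}$ and, independently, the last $m$ points have the property of Step~1. On $F'$, we have
\[
(Z^+)_m\leq\mu^m\left(1+\frac dm+\frac m\mu\right)^m\leq\mu^me^{2d},
\]
because $m^2/\mu\leq d$. Thus $\P(H_{\g u})\leq2e^{2d}\,\P(F_{\g u})$.

{\em Step 4: summation.} The numbers $m$ and $a$ do not depend on $\g u$. If $\|\g u-\g u'\|\geq a$, the events $F_{\g u}$ and $F_{\g u'}$ are incompatible, since they order $J^+(\g u)$ and $J^+(\g u')$ in opposite ways. So all base points for which $F_{\g u}$ occurs lie in one ball of radius $a$. By \eqref{eq:grid},
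\[
\sum_{\g u}\P(H_{\g u})\leq2e^{2d}\left(C(1+\sqrt d\,a/\delta)\right)^d\leq\left(C\sqrt d\,L^3\delta/r^3\right)^d .\qedhere
\]
\end{proof}

\subsection{Nearly feasible subsets}

Critical cubes exist at all levels. With the LP step, however, a very small cube is split only if some slabs fail to intersect by a very small margin. We now bound the probability of this event.

\begin{lemma}\label{lem:helly}
Let $B$ be a cube of level $\delta\leq1$. The probability that $S_1,\dots,S_{d+1}$ all meet $B$ but have no common point is at most $q(\delta)=(C\delta\log(e/\delta))^{d+1}$.
\end{lemma}
\begin{proof}
Let $\g X$ be the $(d+1)\times d$ matrix of these regressors, which has rank $d$ almost surely. Let $\g\lambda$ be a unit vector with $\g X^T\g\lambda=\g0$, with a random sign. By rotational invariance, $\g\lambda$ is uniform on the sphere and independent of the Frobenius norm $\|\g X\|_F$.

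Let $\g e$ be the vector of the $e_i(\g u)$. As $\g w$ ranges over $\R^d$, the error vectors fill the hyperplane through $\g e$ orthogonal to $\g\lambda$. Hence the slabs have no common point if and only if $|\g\lambda^T\g e|>\|\g\lambda\|_1$. At the cost of a factor $2$, we assume $\g\lambda^T\g e>\|\g\lambda\|_1$. Set $z_i=1+s\|\g x_i\|_1-{\rm sign}(\lambda_i)e_i(\g u)$. If all the slabs meet $B$, then all $z_i\geq0$, and
\[
\sum_i|\lambda_i|z_i<s\sum_i|\lambda_i|\,\|\g x_i\|_1\leq s\sqrt d\,\|\g X\|_F=:W .
\]
The indicator of this event is at most $e^{d+1}\prod_i\I{z_i\geq0}\exp(-(d+1)|\lambda_i|z_i/W)$. Given $\g X$ and $\g\lambda$, the $z_i$ are independent with densities bounded by $f(0)$. For any $\beta\in[0,1)$, the conditional probability is thus at most
\[
e^{d+1}\prod_{i=1}^{d+1}\min\left\{1,\frac{f(0)W}{(d+1)|\lambda_i|}\right\}\leq e^{d+1}\left(\frac{f(0)W}{d+1}\right)^{p}\prod_{i=1}^{d+1}|\lambda_i|^{-\beta},\qquad p=\beta(d+1).
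\]
As $\|\g X\|_F^2$ is chi-squared with $d(d+1)$ degrees of freedom, $\E W^p\leq(C\delta\sqrt d)^p$. Writing a standard Gaussian vector of $\R^{d+1}$ as $\g g=\|\g g\|\g\lambda$, with independent factors, and using Jensen's inequality, we get
\[
\E\prod_i|\lambda_i|^{-\beta}=\frac{(\E|G|^{-\beta})^{d+1}}{\E\|\g g\|^{-p}}\leq\left(\frac2{1-\beta}\right)^{d+1}(d+1)^{p/2}.
\]
The probability is therefore at most $(C\delta^\beta/(1-\beta))^{d+1}$. We conclude by taking $1-\beta=1/\log(e/\delta)$, for which $\delta^\beta\leq e\delta$.
\end{proof}

\subsection{Matching upper bound}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:data}--\ref{ass:box}, the number $T$ of iterations of Algorithm~\ref{alg:bb} satisfies the following.
\begin{itemize}
\item[i)] Without the LP step, if $N\geq Cd\log(2d)$ and $Cd/N\leq\tau\leq1/2$, then with probability at least $1-2\eta^d$,
\[
(c\sqrt d/\rho)^d\leq T\leq(C\sqrt d/\rho)^d .
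\]
\item[ii)] With the LP step, if $N\geq Cd^5$ and $0\leq\tau\leq1/2$, then
\[
(c\sqrt d/\rho)^d\leq\E\,T\leq(C\sqrt d/\rho)^d .
\]
\end{itemize}
\end{theorem}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}, since $T\geq(T+1)/2$.

For the upper bounds, we count the split cubes other than $\Binit$. Call a cube \emph{regular} if $J(\g u)\geq c_0N$. By \eqref{eq:Jmin}, all cubes are regular on $\mathcal E$. By Markov's inequality, i) thus only requires us to bound the expected number of split regular cubes by $(C\sqrt d/\rho)^d$. For ii), we must count all split cubes.

{\em Witnesses.} In case ii), the slabs that meet a split cube $B$ have no common point, since otherwise the LP step would give $\Jup\leq\Jlow(B)$. Any $d$ slabs intersect almost surely. By Helly's theorem, there are then $d+1$ points whose slabs meet $B$ and have no common point. In case i), \eqref{eq:split} shows that a split regular cube has more than $c_0\tau N\geq d$ undecided points, and we pick $d+1$ of them. In either case, we call such a set of $d+1$ points a \emph{witness} for $B$. Whether a given set of indexes is a witness depends only on its own data points. It has probability at most $(C\delta)^{d+1}$ in case i) and at most $q(\delta)$ in case ii).

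{\em Levels $\delta\geq\rho^2$.} Split cubes are critical, so the first case of Lemma~\ref{lem:critical} applies. There are at most $1+\log_2(\Lambda d)$ levels above $1$, and the others are bounded by a geometric series. The total is at most $(C\sqrt d/\rho)^d$.

{\em Levels $\delta<\rho^2$ when $\rho=\sqrt\tau$.} A split regular cube has $U_B>c_0\tau N\geq c_0d/r\geq8d$. Since $\E(U_B)_{4d}\leq(CN\delta)^{4d}$, this has probability at most $(C\delta/\tau)^{4d}$. By the Cauchy--Schwarz inequality and \eqref{eq:sqrt}, the regular cubes contribute at most
\[
\sum_{\delta<\tau}(C\delta/\tau)^{2d}\left(C\sqrt{d\tau}/\delta\right)^d\leq\left(C\sqrt{d/\tau}\right)^d .
\]
In case ii), a split cube that is not regular has a witness, and the other $N-d-1$ points have total loss below $c_0N$ at $\g u$. The latter event is independent of the witness and has probability at most $e^{-cN}$. We will use
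\begin{equation}\label{eq:series}
\sum_{j\geq0}2^{-j}(1+j)^{d+1}\leq(Cd)^d .
\end{equation}
It shows that these cubes contribute at most
\[
\sum_{\delta\leq1}(\Lambda d/\delta)^dN^{d+1}q(\delta)e^{-cN}\leq(Cd^2)^dN^{d+1}e^{-cN}\leq1 .
\]

{\em Levels $\delta<\rho^2$ when $\rho=r$.} The sum of $\gamma\log^3(e/\gamma)$ over the values $\gamma=\delta/r^2<1$ is bounded by an absolute constant. By Lemma~\ref{lem:critical}, the levels in $[r^3,r^2)$ thus contribute at most $(C\sqrt d/r)^d$.

Let now $\delta<r^3$ and $L_1=\log(e/r)$. Removing a witness from the data does not increase $\Jlow(B)$, and decreases $J^*$ by at most $d+1$. By \eqref{eq:split}, a split cube is then critical for the $N-d-1$ remaining points, which are independent of the witness. Replacing $N$ by $N-d-1$ changes $\Phi$ by at most a constant factor. There are at most $(e/r^3)^{d+1}$ possible witnesses. In case i), a union bound and Lemma~\ref{lem:critical} give a total contribution of at most
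\[
\sum_{\delta<r^3}\left(\frac{C\delta}{r^3}\right)^{d+1}\left(\frac{C\sqrt d\,r^3L_1^3}{\delta}\right)^d\leq(C\sqrt d\,L_1^3)^d\leq(C\sqrt d/r)^d .
\]
In case ii), each term is multiplied by $\log^{d+1}(e/\delta)$. For $2^{-j-1}\leq\delta/r^3<2^{-j}$, we have $\log(e/\delta)\leq3L_1(1+j)$. By \eqref{eq:series}, the total is at most $(Cd^{3/2}L_1^5)^d$. Finally, $N\geq d^5$ gives $d\leq r^{-3/4}$, and $L_1^5\leq Cr^{-1/4}$. The total is thus again at most $(C\sqrt d/r)^d$.
\end{proof}

\begin{remark}
For $\tau=0$, part ii) gives $\E\,T=(\Theta(d^{1/6}N^{1/3}))^d$. For $\tau>0$, the number of iterations follows this law until $N$ is of order $d\tau^{-3/2}$, and then levels off. Thus, for this cost function, it is the positive tolerance that keeps the number of iterations bounded as $N$ grows.
\end{remark}

\section{Switching regression and saturated squared loss}\label{sec:other}

The two other algorithms of \cite{Lauer17} minimize, over $\g w=(\g w_1,\dots,\g w_n)\in\R^{nd}$,
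\[
\sum_{i=1}^N\min_{j\leq n}e_i^2(\g w_j)\quad(n\geq2)\qquad\mbox{or}\qquad\sum_{i=1}^N\min\{e_i^2(\g w_1),\epsilon^2\}\quad(n=1).
\]
Call a point \emph{settled} in a box $B=B_1\times\dots\times B_n$ if the same term is selected in its minimum throughout $B$. The strongest lower bounds of \cite[Lemmas~4 and~6]{Lauer17} minimize the total loss of the settled points jointly over $B$, and the loss of each other point separately. Because of symmetry breaking, the boxes are only required to cover a fraction $1/n!$ of $\Binit$.

The next result is deterministic and does not use the previous assumptions or normalizations. It bounds the number of boxes needed merely to show that the optimal cost is not zero.

\begin{theorem}\label{thm:other}
Let $\Binit=[-b/2,b/2]^{nd}$. Let $\kappa,t>0$ satisfy $2t^2\geq\log(8nN\,n!)$ and, for all $i$,
\begin{equation}\label{eq:spread}
\prod_{k=1}^d|x_{i,k}|^{1/d}\geq\frac{\kappa\|\g x_i\|}{\sqrt d}>0,\qquad\max\{|y_i|,\epsilon\}\leq tb\|\g x_i\| ,
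\end{equation}
with $\epsilon$ omitted if $n\geq2$. Consider boxes in $\Binit$ with disjoint interiors that cover at least a fraction $1/n!$ of its volume. If the lower bound above is positive on each of them, their number is at least
\[
\frac1{2\,n!}\left(\frac{\kappa\sqrt d}{4t}\right)^{nd}.
\]
\end{theorem}
\begin{proof}
Consider the convex set $\mathcal T=\{\g w:|e_i(\g w_j)|<2tb\|\g x_i\|\mbox{ for all }i,j\}$. By Hoeffding's inequality for a uniform point of $\Binit$, the fraction of $\Binit$ outside $\mathcal T$ is at most $2nNe^{-2t^2}\leq1/(4\,n!)$.

Let $v=4tb/(\kappa\sqrt d)$, and call a box large if its volume is at least $v^{nd}$. A large box has a factor $B_j$ of volume at least $v^d$. By the inequality of arithmetic and geometric means, the half-sides $\g h$ of $B_j$ satisfy, for all $i$,
\[
\g h^T|\g x_i|\geq\frac{dv}2\prod_k|x_{i,k}|^{1/d}\geq2tb\|\g x_i\| .
\]
Suppose that the center of the box is in $\mathcal T$. Then $e_i$ vanishes somewhere in $B_j$. So the minimum loss of point $i$ is zero. Moreover, the point cannot be settled on a term other than the $j$th, since no term vanishes identically on a box of positive volume. Elsewhere in $B_j$, $|e_i|$ reaches $2tb\|\g x_i\|$, which exceeds $\epsilon$ and the errors of the other modes at the center. So the point is not settled on the $j$th term either. This holds for all $i$, and the lower bound is zero.

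Hence every large box of the family has its center outside $\mathcal T$. Since the box is symmetric about its center and $\mathcal T$ is convex, at least half of its volume is outside $\mathcal T$. The large boxes thus cover at most a fraction $1/(2\,n!)$ of $\Binit$. The others must cover at least as much, and each covers less than a fraction $(v/b)^{nd}$.
\end{proof}

\begin{corollary}
Fix $n$. Let $y_i=\g\theta_{q_i}^T\g x_i+\xi_i$, with fixed $\g\theta_j\in[-b/2,b/2]^d$, arbitrary modes $q_i$, and independent $\g x_i\sim\mathcal N(\g0,\g I_d)$ and $\xi_i\sim\mathcal N(0,\sigma^2)$, where $\sigma,\epsilon\leq b$. If $N,d\to\infty$ with $\log N=o(d)$, then, with probability tending to one, the number of boxes in Theorem~\ref{thm:other} is at least $(c_nd/\log N)^{nd/2}$, where $c_n>0$ depends only on $n$.
\end{corollary}
\begin{proof}
Each $\|\g x_i\|$ lies in $[\sqrt d/2,2\sqrt d]$ except with probability $e^{-\Omega(d)}$. Markov's inequality applied to $\prod_k|x_{i,k}|^{-1/2}$ shows that $\prod_k|x_{i,k}|^{1/d}$ exceeds an absolute constant except with probability $e^{-d}$. Each $\g\theta_j^T\g x_i+\xi_i$ is centered Gaussian with variance at most $2b^2d$, so its magnitude exceeds $tb\sqrt d/2$ with probability at most $2e^{-t^2/16}$. A union bound gives \eqref{eq:spread} with an absolute constant $\kappa$ and $t^2=16\log(8nN^2n!)$.
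\end{proof}

When $N$ is polynomial in $d$, these two algorithms therefore need at least $d^{(1/2-o(1))nd}$ iterations before their global lower bound leaves zero, however small the noise is.

\section{Conclusions}\label{sec:conclusion}

Under Assumptions~\ref{ass:data}--\ref{ass:box} and in the ranges of Theorem~\ref{thm:upper}, the complexity of branch-and-bound for bounded-error estimation is given by \eqref{eq:law}. With respect to $N$, the exponent $d/3$ for exact optimization is a third of the one of exhaustive enumeration. With respect to $d$, the complexity is superexponential already on typical data. Neither rate can be improved by splitting boxes differently or by relaxing the individual losses more tightly. The constants were not optimized, so the results describe growth rates rather than running times in small dimensions.

Several issues remain open. For general convex regions, a factor $\sqrt d$ per dimension separates our two bounds. Relaxations that couple different data points, such as the exact optimization of one coordinate in \cite{Zhang23}, are not covered by Theorem~\ref{thm:lower}, and are the natural way to seek a smaller exponent of $N$. Finally, we have no upper bound matching Theorem~\ref{thm:other}, and the dependent regressors produced by a dynamical system are not treated.

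\end{document}
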